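# A short proof of the relations among three definitions of heritability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the polygenic model with unit-variance predictors and $m$ iid effects of mean zero and variance $h^2/m$, where $h^2>0$ is fixed. The population heritability $\boldsymbol\beta^T\boldsymbol\Sigma\boldsymbol\beta$ is known to converge to $h^2$ in mean square if and only if $\mathrm{tr}(\boldsymbol\Sigma^2)/m^2\to0$ and $m\mathrm E(\beta_1^4)\to0$. We prove this by factoring one difference of squares, without quoting a variance formula for quadratic forms or assuming a finite fourth moment. We also prove the accompanying equality for the sample heritability, under its original assumption that the outcome is exactly standardized in the sample.

## 1 Introduction

**Motivation:**

- Heritability, or the fraction of variance explained (FVE), has an expected, a population and a sample version. Theorem 1 of the source manuscript (see the References) relates the three.
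- The substantial part of that theorem is proved there by quoting the variance of a general quadratic form (Petersen and Pedersen, 2008). That formula contains all the work. Its textbook derivation expands a sum over four indices and sorts the terms by which indices coincide (Seber and Lee, 2003, Theorem 1.6).
- A second classical route splits the form into diagonal and off-diagonal parts, finds the variance of each, and checks that they are uncorrelated. This is an instance of the decomposition of Hoeffding (1948); see also de Jong (1987). The resulting variance appears, for example, in Privault and Serafin (2020, Section 7).

**This work:**

- We compare the population heritability with the value it would take for uncorrelated predictors, which is a sum of iid variables.
- The difference of the two squared errors factors. Its expectation is then found by reading off one coefficient of a quadratic polynomial.
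- The second route above is the closest earlier argument. The fact we use, that an independent centered factor makes an expectation vanish, is also the basis of that route, and the variance identity we reach is the known one. The saving is that a single evaluation replaces both the off-diagonal variance and the covariance with the diagonal, and no index patterns are enumerated.

**Summary of contributions:**

- A self-contained proof of both parts of the theorem, including both directions of the equivalence and effects with infinite fourth moment. The simplification is in Part 2. Part 1 is the manuscript's argument in vector form.
- Two comments, not needed for the proof, on exact standardization and on a ratio version of the theorem.

## 2 Model and FVE definitions

For $n$ subjects and $m$ predictors, let

$$\boldsymbol y=\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon. \tag{1}$$

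Each row $\vec{\boldsymbol x}_i$ of $\boldsymbol X$ has mean zero and covariance matrix $\boldsymbol\Sigma$, with $\Sigma_{jj}=1$ for all $j$. Put $\boldsymbol R:=\boldsymbol X^T\boldsymbol X/n$ and fix $h^2\in[0,1]$. The effects follow the model of Bulik-Sullivan et al. (2015): they are iid and independent of $\boldsymbol X$, with mean zero and variance $\sigma_\beta^2:=h^2/m$. Their distribution and the matrix $\boldsymbol\Sigma$ may change with $m$. Of the errors we require only

$$\mathrm E(\varepsilon_i\mid\boldsymbol X,\boldsymbol\beta)=0,\qquad \mathrm E(\varepsilon_i^2\mid\boldsymbol X,\boldsymbol\beta)=1-h^2,$$

which covers the usual iid errors independent of $(\boldsymbol X,\boldsymbol\beta)$.

The source manuscript also assumes that the data are standardized in the sample. We use one consequence of this assumption, and only in Part 1:

$$\|\boldsymbol y\|^2=n\quad\text{almost surely}. \tag{S}$$

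The quantities to be compared are the following.

- Expected heritability: $h^2=\mathrm E[(\vec{\boldsymbol x}_i\boldsymbol\beta)^2]$.
- Population heritability: $h^2_{pop}:=\boldsymbol\beta^T\boldsymbol\Sigma\boldsymbol\beta$.
- Sample heritability: $h^2_{sample}:=\boldsymbol\beta^T\boldsymbol R\boldsymbol\beta=\|\boldsymbol X\boldsymbol\beta\|^2/n$.

**Theorem 1.** *Assume model* (1).

1. *If* (S) *holds, then $h^2_{sample}=h^2$ almost surely.*
2. *Let $h^2>0$. As $m\to\infty$, $\mathrm E(h^2_{pop}-h^2)^2\to0$ if and only if*

$$\frac{\mathrm{tr}(\boldsymbol\Sigma^2)}{m^2}\to0\quad\text{(weak correlation)}\qquad\text{and}\qquad m\mathrm E(\beta_1^4)\to0\quad\text{(distributed effects)}.$$

The condition $h^2>0$ is implicit in the original statement and cannot be dropped: if $h^2=0$, then $h^2_{pop}=0$ for every $\boldsymbol\Sigma$.

*Proof of Part 1.* The cross term in $\|\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon\|^2$ has conditional mean zero, so

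$$1=\mathrm E\big(\|\boldsymbol y\|^2/n\mid\boldsymbol X,\boldsymbol\beta\big)=h^2_{sample}+1-h^2.\qquad\square$$

*Proof of Part 2.* Let $Q:=h^2_{pop}-h^2$ and $D:=\sum_j\beta_j^2-h^2$. Since $\boldsymbol\Sigma$ has unit diagonal, $Q-D=\sum_{j\ne k}\Sigma_{jk}\beta_j\beta_k$, the sum being over ordered pairs. If $\mathrm E(\beta_1^4)<\infty$, factoring $Q^2-D^2$ gives

$$\mathrm E(Q^2)-\mathrm E(D^2)=\sum_{j\ne k}\Sigma_{jk}\,\mathrm E\big[\beta_j\beta_k(Q+D)\big]=2\sigma_\beta^4\sum_{j\ne k}\Sigma_{jk}^2. \tag{2}$$

For the second equality, view $Q+D$ as a quadratic polynomial in $\boldsymbol\beta$. A monomial that lacks $\beta_j$ or $\beta_k$ contributes nothing, because after multiplication by $\beta_j\beta_k$ that variable is an independent factor with mean zero. The only monomial containing both is $2\Sigma_{jk}\beta_j\beta_k$, and it contributes $2\Sigma_{jk}\sigma_\beta^4$.

Now $D$ is a centered sum of iid variables, so $\mathrm E(D^2)=m\mathrm{Var}(\beta_1^2)=m\mathrm E(\beta_1^4)-h^4/m$. Also, $\sum_{j\ne k}\Sigma_{jk}^2=\mathrm{tr}(\boldsymbol\Sigma^2)-m$. Thus (2) reads

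$$\mathrm E(h^2_{pop}-h^2)^2+\frac{3h^4}{m}=m\mathrm E(\beta_1^4)+2h^4\,\frac{\mathrm{tr}(\boldsymbol\Sigma^2)}{m^2}. \tag{3}$$

If $\mathrm E(\beta_1^4)=\infty$, then (3) holds with both sides infinite: $D\ge\beta_1^2-h^2$ is not square integrable, whereas $Q-D$ is, since $\mathrm E(\beta_j^2\beta_k^2)=\sigma_\beta^4$ for $j\ne k$.

Finally, $3h^4/m\to0$, and the two nonnegative terms on the right of (3) have a sum tending to zero if and only if each tends to zero. $\square$

The manuscript offers $m(\mathrm{Var}(\beta_1^2)-2\sigma_\beta^4)$ as an alternative quantity in the second condition. It equals $m\mathrm E(\beta_1^4)-3h^4/m$, so that form of the theorem follows too.

The proof shows what each condition controls. Weak correlation makes the right side of (2) vanish, and this is the additional error caused by correlation among the predictors; see Azriel and Schwartzman (2015) for more on this condition. For example, let $\beta_j=\pm h/\sqrt m$ with equal probabilities, and let $\Sigma_{jk}=\rho\in(0,1]$ for all $j\ne k$. Then $D=0$, but the mean squared error is $2h^4\rho^2(1-1/m)$.

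The condition of distributed effects controls $\mathrm E(D^2)$, the error that remains with uncorrelated predictors. For example, let $\boldsymbol\Sigma=\boldsymbol I$, and let $\beta_j$ equal $h$ or $-h$ with probability $1/(2m)$ each and zero otherwise. Then weak correlation holds, but the mean squared error is $h^4(1-1/m)$.

## A comment about standardization in the sample

Assumption (S) is an idealization, and the same calculation shows how restrictive it is. The only properties of $\boldsymbol\Sigma$ used in (2) are symmetry and the unit diagonal. Hence every fixed symmetric matrix $\boldsymbol A$ with unit diagonal satisfies

$$\mathrm E(\boldsymbol\beta^T\boldsymbol A\boldsymbol\beta-h^2)^2=m\mathrm{Var}(\beta_1^2)+\frac{2h^4}{m^2}\sum_{j\ne k}A_{jk}^2. \tag{4}$$

Suppose that $h^2>0$ and that $\boldsymbol R$ has unit diagonal, and apply (4) conditionally on $\boldsymbol X$. The exact equality $h^2_{sample}=h^2$ then forces $\beta_1^2$ to be constant and $\boldsymbol R=\boldsymbol I$. In particular, in this setting (S) cannot hold exactly when $m>n$.

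There is an asymptotic version of Part 1 that does not need (S). Let $\tilde{\boldsymbol R}$ be the sample correlation matrix of the predictors. If a predictor is constant in the sample, take its row and column from the identity matrix.

**Corollary 1.** *Assume model* (1) *with $h^2>0$ and iid rows, and suppose that $\mathrm E(x_{1j}^4)\le C$ for all $j$ and $m$. As $m,n\to\infty$ at any relative rate, $\mathrm E(\boldsymbol\beta^T\tilde{\boldsymbol R}\boldsymbol\beta-h^2)^2\to0$ if and only if weak correlation and distributed effects both hold.*

*Proof.* Apply (4) to $\boldsymbol\Sigma$ and, conditionally on $\boldsymbol X$, to $\tilde{\boldsymbol R}$. All entries of these matrices lie in $[-1,1]$. Hence the two mean squared errors are either both infinite or differ by at most

$$4h^4\max_{j\ne k}\mathrm E|\tilde R_{jk}-\Sigma_{jk}|.$$

By Theorem 1, it suffices to show that this maximum tends to zero.

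Let $a_j$, $b_j$ and $c_{jk}$ be the sample means of $x_{ij}$, $x_{ij}^2$ and $x_{ij}x_{ik}$. For nonconstant columns,

$$\tilde R_{jk}=\frac{c_{jk}-a_ja_k}{\sqrt{(b_j-a_j^2)(b_k-a_k^2)}}.$$

The variables $a_j,a_k,b_j,b_k,c_{jk}$ have expectations $0,0,1,1,\Sigma_{jk}$ and variances at most $C/n$. By Chebyshev's inequality, all five are within $n^{-1/3}$ of their expectations with probability at least $1-5Cn^{-1/3}$. On this event $|\tilde R_{jk}-\Sigma_{jk}|=O(n^{-1/3})$ with an absolute constant, and elsewhere $|\tilde R_{jk}-\Sigma_{jk}|\le2$. The maximum is therefore $O(n^{-1/3})$. $\square$

## A comment about the ratio definition

Azriel, Davenport and Schwartzman (2026, Theorem 1) state the equivalence in Part 2 with $h^2_{pop}$ replaced by

$$h^2_{\boldsymbol\beta}:=\frac{h^2_{pop}}{h^2_{pop}+1-h^2}.$$

Let $0<h^2<1$. Then

$$|h^2_{\boldsymbol\beta}-h^2|=\frac{(1-h^2)\,|h^2_{pop}-h^2|}{h^2_{pop}+1-h^2}\le|h^2_{pop}-h^2|,$$

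so Theorem 1 shows that the two conditions are sufficient for $\mathrm E(h^2_{\boldsymbol\beta}-h^2)^2\to0$.

For this bounded quantity, however, the fourth moment condition is not necessary. Take $\boldsymbol\Sigma=\boldsymbol I$ and, for large $m$, symmetric effects with

$$\beta_j^2=\begin{cases}m^2&\text{with probability }m^{-5},\\[2pt] v_m:=\dfrac{h^2/m-m^{-3}}{1-m^{-5}}&\text{otherwise.}\end{cases}$$

Then $\mathrm E(\beta_j^2)=h^2/m$ and $m\mathrm E(\beta_j^4)\ge1$. With probability at least $1-m^{-4}$ we have $h^2_{pop}=mv_m$, and $mv_m\to h^2$. So $h^2_{\boldsymbol\beta}\to h^2$ in probability, and also in mean square because $0\le h^2_{\boldsymbol\beta}\le1$. The full equivalence thus holds for $h^2_{pop}$, as in the source manuscript, but does not carry over to the ratio.

## References

Source manuscript (n.d.). Untitled working paper on FVE definitions and the consistency of the LDSC regression and GWASH estimators. Section 2, Theorem 1.

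Azriel, D., S. Davenport, and A. Schwartzman (2026). Consistency of heritability estimation from summary statistics in high-dimensional linear models. arXiv:2502.11144, version dated October 14, 2026.

Azriel, D. and A. Schwartzman (2015). The empirical distribution of a large number of correlated normal variables. *Journal of the American Statistical Association 110*(511), 1217–1228.

Bulik-Sullivan, B. K., P.-R. Loh, H. K. Finucane, et al. (2015). LD score regression distinguishes confounding from polygenicity in genome-wide association studies. *Nature Genetics 47*(3), 291–295.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields 75*, 261–277.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics 19*(3), 293–325.

Petersen, K. B. and M. S. Pedersen (2008). *The Matrix Cookbook.* Technical University of Denmark.

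Privault, N. and G. Serafin (2020). Berry–Esseen bounds for functionals of independent random variables. arXiv:2010.04387.

Seber, G. A. F. and A. J. Lee (2003). *Linear Regression Analysis* (2nd ed.). Wiley.
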